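\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}\usepackage{lmodern}
\usepackage[margin=2.5cm]{geometry}\usepackage[hidelinks]{hyperref}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newenvironment{pf}[1][Proof]{\par\noindent\textit{#1.}\ }{\hfill$\square$\par\medskip}
\newcommand{\Z}{\mathbb Z}
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\M}{\mathbb M}
\newcommand{\Q}{\mathbb Q}
\newcommand{\F}{\mathbb F}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cN}{\mathcal N}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Cap}{cap}
\title{Fiscal feedback on a two-dimensional lattice: hysteresis without sanctions and the infinite slope of oriented site percolation}
\author{Claude}
\date{Autonomous unpublished manuscript}
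\begin{document}\maketitle

\begin{abstract}
In a well-mixed population, police paid from tax revenue does not create a tipping point unless it also changes incentives. We prove that this conclusion is reversed when imitation is local. We consider a discrete-time model on the infinite lattice $\Z^2$, with any finite neighbourhood, in which cheating would persist without enforcement. If any positive fraction of the enforcement budget depends on revenue, then rescuing a collapsed society costs strictly more than maintaining a compliant one. The cause is a property of critical percolation, which is our main result. For finite-range oriented site--bond percolation in $2+1$ dimensions, with site parameter $p$ and critical value $p_c<1$, the percolation probability satisfies $\theta(p)/(p-p_c)\to\infty$ as $p\downarrow p_c$. This includes oriented site percolation on $\Z^3$. The proof uses no planarity and assumes no critical exponents. It gives no rate of divergence.
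\end{abstract}

\section{Introduction}

When audits are paid from the taxes that they protect, a wave of evasion weakens the institution meant to stop it. Nu\~no, Herrero and Primicerio~\cite{NHP} built this loop into a population model of cheating. Meacci, Mu\~noz and Nu\~no~\cite{MMN} (hereafter MMN) asked which ingredients turn it into a tipping point. In their well-mixed model, police that merely removes cheaters never produces hysteresis; sanctions or education are needed. They leave spatial structure as an extension. Related feedbacks have been studied for epidemics with limited resources~\cite{Bottcher} and for social contagion~\cite{ZhangCui}, by simulation and mean-field approximation. There too, the transition becomes abrupt only when the feedback is strong enough.

A weak feedback is harmless in these mean-field descriptions because the number of cheaters responds linearly to the removal rate. A divergent response would make any feedback decisive, much as a divergent specific heat makes the transition of a compressible magnet discontinuous~\cite{LarkinPikin}. On a lattice, the response is that of oriented percolation at its critical point. In two spatial dimensions, simulations suggest $\theta(p)\approx(p-p_c)^\beta$ with $\beta\approx0.58$~\cite{Hinrichsen}.

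Much less has been proved. The linear lower bound $\theta(p)\ge c(p-p_c)$ is very general~\cite{AB,DCT,Swart18}, and it has the right order for spread-out oriented percolation above four spatial dimensions~\cite{BA,NY}. Kesten and Zhang~\cite{KZ} proved $\beta<1$ for planar unoriented percolation, using crossing estimates. For oriented percolation such estimates are available in $1+1$ dimensions~\cite{DTT}, and they rely on planarity. Hyperscaling inequalities~\cite{CC,Tasaki,Sakai} show that certain exponents, if they exist, cannot all take their mean-field values in low dimensions. They do not single out $\beta$. We know of no earlier proof of an infinite slope for a finite-range percolation model on a three-dimensional lattice.

We prove two results.
\begin{enumerate}
\item For finite-range oriented site--bond percolation in $2+1$ dimensions with $p_c<1$, the percolation probability has infinite slope at $p_c$ as a function of the site parameter (Theorem~\ref{thm:slope}, proved in Sections~\ref{sec:pivotal}--\ref{sec:two}).
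\item In the corresponding compliance model on $\Z^2$, with a positive drop-out probability below the critical one, police alone creates hysteresis if and only if some part of its budget depends on revenue (Theorem~\ref{thm:hyst}).
\end{enumerate}

Several tools are borrowed. Infinite invariant measures at criticality, their harmonic functions and a covariance formula are used by Swart~\cite{Swart09,Swart18} for the contact process. Conditioning on the set of sites connected to infinity follows Duminil-Copin and Tassion~\cite{DCT}. Lemma~\ref{lem:bk} is a variant of Menshikov's argument on pivotal sites~\cite{Grimmett}, and the last step is a hyperscaling count in the spirit of~\cite{Sakai}. The new part is the passage from a bounded slope to the estimates that this count needs.

\section{Model}\label{sec:model}

\subsection{Local imitation with a common treasury}

One individual lives at each point of $\Z^2$, and time is discrete. Fix a finite set $\cN\subset\Z^2$ and numbers $a(v)\in(0,1]$, $v\in\cN$. In each period a cheater at $x$ tempts the individual at $x+v$ with probability $a(v)$. The natural case has $0\in\cN$ and $a(0)=1$, so that a cheater stays tempted. A tempted individual pays nevertheless with probability $\delta_t$, and otherwise cheats in the next period. Everybody else pays. All these choices are independent.

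The initial law is translation invariant. Let $y_t$ be the probability that a given individual cheats, and let $w_t\in[0,1]$ be the common wealth, normalized to equal $1$ at full compliance. We set
\begin{equation}\label{eq:model}
\delta_t=\min\bigl\{1,\ \mu+D(1-\alpha+\alpha w_t)\bigr\},\qquad
w_{t+1}=(1-\rho)w_t+\rho(1-y_t).
\end{equation}
Here $\mu$ is the spontaneous drop-out probability, $D\ge0$ is the strength of enforcement at full compliance, and $\rho\in(0,1]$. A fraction $\alpha\in[0,1]$ of the budget follows the wealth, and the rest is fixed. There are no sanctions and no education. The case $\alpha=1$ is a lattice counterpart of the model of MMN with police alone.

\subsection{Percolation representation}

A site $z\in\Z^2\times\Z$ has time coordinate $t(z)$. Each site is open with probability $p$, and the bond from $z$ to its \emph{child} $z+(v,1)$ is open with probability $a(v)$. These independent states are called \emph{bits}. They form a configuration $\omega$ with law $\PP=\PP_p$.

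An oriented path is \emph{open} if all its bonds, and all its sites other than its endpoints, are open. We write $z\to z'$ if there is such a path from $z$ to $z'$. Let $\zeta$ be the set of starting points of infinite open paths, and put
\[
\theta(p)=\PP_p(0\in\zeta),\qquad p_c=\inf\{p:\theta(p)>0\}.
\]
Counting paths gives $p_c>0$. The reflection $z\mapsto-z$ reverses paths and preserves $\PP$.

\begin{thm}\label{thm:slope}
For every finite $\cN\subset\Z^2$ and every choice of $a$ such that $p_c<1$,
\[
\lim_{p\downarrow p_c}\frac{\theta(p)}{p-p_c}=\infty .
\]
\end{thm}

The choice $\cN=\{(0,0),(1,0),(0,1)\}$, $a\equiv1$ is oriented site percolation on $\Z^3$.

\section{When does police alone create hysteresis?}\label{sec:hyst}

Suppose that $\delta_t=\delta$ is constant and that everybody cheats initially. By reflection, $y_t$ decreases to $Y(\delta)=(1-\delta)\,\theta(1-\delta)$. The function $Y$ is left-continuous, positive below $\delta_c=1-p_c$ and zero above it. Define the maintenance and rescue budgets
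\[
D_T=\delta_c-\mu,\qquad D_R=\sup_{\mu\le\delta\le\delta_c}\frac{\delta-\mu}{1-\alpha Y(\delta)} .
\]

\begin{thm}\label{thm:hyst}
Consider model (\ref{eq:model}) with $0<\mu<\delta_c$.
\begin{enumerate}
\item[(i)] If $D>D_T$, then $y_t\to0$ whenever $y_0$ and $1-w_0$ are small enough. If $D<D_T$ and the initial cheaters are placed independently with density $y_0>0$, then $\inf_ty_t>0$.
\item[(ii)] If $D>D_R$, then $y_t\to0$ from every initial state. If $D<D_R$, $y_0=1$ and $w_0=0$, then $y_t$ decreases to a limit $y^*>0$, and $D(1-\alpha y^*)\le D_T$.
\item[(iii)] $D_R>D_T$ if and only if $\alpha>0$.
\end{enumerate}
Hence for every $\alpha>0$ the society is bistable in the non-empty band $D_T<D<D_R$.
\end{thm}

\begin{pf}
The dynamics preserves the order ``more cheaters and less wealth''.

(i) Let $D>D_T$. Choose $\delta\in(\delta_c,1)$ and $\varepsilon>0$ with $\mu+D(1-\varepsilon)\ge\delta$. As long as $w_t\ge1-\varepsilon$, we have $\delta_t\ge\delta$. Then $y_t\le\min\{|\cN|^ty_0,\bar y_t\}$, where $\bar y_t\to0$ is the density at constant $\delta$ from the all-cheating state. If $y_0$ is small, this bound never exceeds $\varepsilon$. So $w_t\ge1-\varepsilon$ for ever, and $y_t\to0$. If $D<D_T$, then $\delta_t\le\mu+D<\delta_c$, and following a path backwards gives $y_t\ge y_0Y(\mu+D)$.

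(ii) From the extreme state $y_0=1$, $w_0=0$, the sequence $y_t$ decreases to some $y^*$ and $\delta_t$ increases to $\delta^*=\min\{1,\mu+D(1-\alpha y^*)\}$. Left-continuity gives $y^*=Y(\delta^*)$. If $y^*>0$, then $\delta^*\le\delta_c$, so $D\le D_R$ and $D(1-\alpha y^*)\le D_T$. The first claim follows by comparison. If $D<D_R$, there is a $\delta$ with $Y(\delta)>0$ and $\mu+D(1-\alpha Y(\delta))\le\delta$. By induction, $w_t\le1-Y(\delta)$, $\delta_t\le\delta$ and $y_t\ge Y(\delta)$ for all $t$.

(iii) The inequality $D_R>D_T$ holds exactly when $\alpha D_TY(\delta)>\delta_c-\delta$ for some $\delta\in[\mu,\delta_c]$. This is false for $\alpha=0$. For $\alpha>0$ it follows from Theorem~\ref{thm:slope}.
\end{pf}

\begin{rem}
If $Y(\delta)\le K(\delta_c-\delta)$ held for all $\delta\le\delta_c$, there would be no hysteresis for $\alpha\le1/(KD_T)$. So an unbounded ratio in Theorem~\ref{thm:slope} is necessary for (iii). The well-mixed model of MMN, with imitation rate $\lambda$, has $Y(\delta)=1-\delta/\lambda$, and the same formulas give $D_R=D_T$ for every $\alpha$.
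\end{rem}

\section{Pivotal sites near the threshold}\label{sec:pivotal}

We prove Theorem~\ref{thm:slope} by contradiction. If it fails, then $\theta(p_c)=0$. Since $\theta$ is monotone, there are also a constant $K$ and parameters $p_n\downarrow p_c$ at which $\theta$ is differentiable and
\begin{equation}\label{eq:hyp}
\theta'(p_n)\le K .
\end{equation}
We assume this until the end of Section~\ref{sec:two}. The letters $c,C$ denote positive constants that may change from line to line.

The plan is as follows. Under (\ref{eq:hyp}), a critical cluster conditioned to be infinite has a stationary chain of pivotal sites (Section~\ref{sec:chain}). The main difficulty is to show that the steps of this chain have finite mean duration (Section~\ref{sec:gaps}). The chain then obeys a law of large numbers, and so stays in a thin tube. In two spatial dimensions the tube has too few sites (Section~\ref{sec:two}).

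\subsection{A measure at the critical point}

Let $\cF_t$ be generated by the sites of time at most $t$ and the bonds ending in them, and let $\cF^t$ be generated by all other bits. The \emph{future} of $z$ is the restriction of the translate $\omega-z$ to $\cF^0$.

For $p>p_c$, let $\M_p$ be the law of $(\omega,\zeta)$ divided by $\theta(p)$. The space of pairs with $\zeta\ne\emptyset$ is locally compact, and the compact open sets $\{z\in\zeta\}$ have mass $1$. Passing to a subsequence, $\M_{p_n}$ therefore converges vaguely to a $\sigma$-finite measure $\M$. The measures $\M_p$, and $\M$ with $p=p_c$, have three properties, which pass to the limit on cylinder events.
\begin{itemize}
\item They are translation invariant, and $\{0\in\zeta\}$ has mass $1$. We write $\Q_p$ and $\Q$ for their restrictions to this event.
\item A site belongs to $\zeta$ if and only if an open bond leads from it to an open site of $\zeta$.
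\item For each $t$, the measure is the product of $\PP$ on $\cF_t$ and a measure for $\cF^t$ and the part of $\zeta$ at times $\ge t$.
\end{itemize}
Working backwards from a late time, one finds $\zeta$ by examining only the sites of $\zeta$ and their incoming bonds. This gives the \emph{exploration property}: given $\zeta$, the sites outside $\zeta$ and their incoming bonds have law $\PP$. The open sites reached from a site outside $\zeta$ are outside $\zeta$. Under $\M$ they are therefore finite in number, because $\theta(p_c)=0$. So $\zeta$ is still the set of starting points of infinite open paths.

The following definitions, and Lemmas~\ref{lem:pioneer} and~\ref{lem:bk}, apply to both $\M_p$ and $\M$. We omit the subscript. Let $\xi_0=\{0\}$, and for $t\ge1$ let $\xi_t$ be the set of open sites $z$ of time $t$ with $0\to z$. The \emph{backbone} is $\bigcup_t\xi_t\cap\zeta$. A site $z$ with $t(z)\ge1$ is \emph{pivotal} if $\xi_{t(z)}\cap\zeta=\{z\}$. List the pivotal sites in order as $z_1,\dots,z_N$, with $N\le\infty$, and put $z_0=0$ and $T_u=t(z_u)$. For $u>N$, set $T_u=\infty$ and let all other quantities indexed by $u$ be zero. Let $\sigma\omega$ be the future of $z_1$, so that $\sigma^u\omega$ is the future of $z_u$.

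For a finite set $A$ of sites of equal time, and $z\in A$, define
\[
h(A)=\M(\zeta\cap A\ne\emptyset),\qquad q(A,z)=h(A)-h(A\setminus\{z\})=\M(\zeta\cap A=\{z\}).
\]
Then $h(\xi_t)$ is a $\PP$-martingale, and it is the density of $\Q$ on $\cF_t$. For an $\cF_{t(z)}$-measurable $f\ge0$,
\begin{equation}\label{eq:key}
\Q[f;\ z\text{ pivotal}]=\E\bigl[f\,q(\xi_{t(z)},z);\ z\in\xi_{t(z)}\bigr].
\end{equation}
Put $q_u=q(\xi_{T_u},z_u)$, and let $\cG_u$ be generated by $z_u$ and the bits of $\cF^0$ that lie in $\cF_{T_u}$. The backbone before $z_u$ consists of the sites on open paths from $0$ to $z_u$, so it is $\cG_u$-measurable. Given $\cG_u$, the future $\sigma^u\omega$ has law $\Q$ conditioned on an event of probability $q_u$. Hence, for every event $G$ about the future,
\begin{equation}\label{eq:restart}
\Q(\sigma^u\omega\in G\mid\cG_u)\le\Q(G)/q_u .
\end{equation}

Finally, take an independent sample $(\omega',\zeta')$ from $\Q$ and define the \emph{escape probability}
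\[
e_u(G)=\Q\bigl(\omega'\in G,\ z_u+\zeta'\text{ misses the backbone of $\omega$ at times}<T_u\bigr).
\]
We write $e_u$ when there is no condition on $\omega'$. Forgetting the start of the cluster can only increase these quantities:
\begin{equation}\label{eq:mono}
q_{u+j}\le q_j\circ\sigma^u,\qquad e_{u+j}(G)\le e_j(G)\circ\sigma^u .
\end{equation}

\subsection{Two general estimates}

Given independent $\omega$ and $(\omega',\zeta')$, call $z\in\zeta'$ with $t(z)\ge1$ a \emph{pioneer} if some open path of $\omega$ from $0$ to $z$ has all its other sites outside $\zeta'$.

\begin{lem}\label{lem:pioneer}
(a) For $p>p_c$, the mean number of pioneers under $\PP\otimes\PP$ is at most $\theta\,\Q[N]/p$.

(b) If $f\ge0$ is a function of $(z_1,\dots,z_u)$, then $\Q[f\,e_u(G)/q_u]\le\Q[f;\ u\le N,\ \sigma^u\omega\in G]$.
\end{lem}

\begin{pf}
Fix $z$, and let $\zeta''\subset\zeta'$ be the set obtained by closing $z$ in $\omega'$. Consider $z$ and the earlier sites outside $\zeta''$. Given $\zeta''$ and the future of $z$, their states and incoming bonds in $\omega'$ have law $\PP$. We may therefore replace these bits by those of $\omega$ without changing the law of $\omega'$.

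If $z$ is a pioneer and is open in $\omega$, then $z$ is pivotal in the new configuration. Summing over $z$ gives (a). Suppose in addition that all open paths of $\omega$ from $0$ to $z$ avoid $\zeta'$ before $z$. Then they are exactly the open paths from $0$ to $z$ in the new configuration. Thus the sites common to all of them are unchanged, and so is the future of $z$ in $\omega'$. By (\ref{eq:key}), summing over $z$ gives (b).
\end{pf}

\begin{lem}\label{lem:bk}
For $t,k\ge1$ we have $\Q[h(\xi_t);\ T_k>t]\le k$. Consequently, for every $L>0$,
\begin{equation}\label{eq:tight}
\Q(T_k>t)\le L\,\PP(\xi_t\ne\emptyset)+k/L .
\end{equation}
\end{lem}

\begin{pf}
Let $\nu$ be the $\M$-law of the part of $\zeta$ at time $t$. The quantity to be bounded is the integral, against $\nu(dB)\nu(dB')$, of the probability of the following event: $\xi_t$ meets both $B$ and $B'$, and fewer than $k$ sites are pivotal for meeting $B$.

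On this event let $z$ be the last site that is pivotal for meeting $B\cup B'$, or $z=0$ if there is none. Then $z$ is one of $z_0,\dots,z_{k-1}$ for the target $B$. Suppose that $t(z)<t$. By Menger's theorem there are two open paths from $z$ to open sites of $B\cup B'$ that are disjoint apart from $z$. We may assume that one ends in $B$ and the other in $B'$. Indeed, if both miss one of the sets, take a path from $z$ to that set and follow it from its last intersection with the two.

Let $U$ be the set of open sites reached from $\xi_{t(z)}\setminus\{z\}$ up to time $t$. It misses $B\cup B'$, so both paths avoid it. Given $\cF_{t(z)}$ and $U$, the later sites outside $U$, and the bonds not touching $U$, are independent and are no more likely to be open than under $\PP$. The BK inequality~\cite{Grimmett} bounds the probability that two increasing events occur disjointly by the product of their probabilities. So the conditional probability of the two paths is at most the conditional probability that $z$ reaches $B$ off $U$, times the unconditional probability that $z$ reaches $B'$.

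The last factor has $\nu$-integral $\M(z\in\zeta)=1$. What remains is at most $\Q(z\in\{z_0,\dots,z_{k-1}\})$. If $t(z)=t$, then $z\in B\cap B'$ and the same bound holds. Summing over $z$ gives $k$. For (\ref{eq:tight}), use $\Q(h(\xi_t)\le L)\le L\,\PP(\xi_t\ne\emptyset)$.
\end{pf}

At $p_c$, (\ref{eq:tight}) shows that $N=\infty$ $\Q$-almost surely.

\subsection{What a bounded slope implies}

\begin{lem}\label{lem:good}
Under (\ref{eq:hyp}), the critical measure satisfies
$\displaystyle\liminf_{k\to\infty}\frac1k\sum_{u\le k}\Q[q_ue_u]>0$.
\end{lem}

\begin{pf}
Take $p=p_n$ with $\theta\le1/2$. All constants are uniform in $n$. Russo's inequality~\cite{Grimmett} gives $\theta\,\Q_p[N]\le p\,\theta'(p)$. Hence $\Q_p[N]\le K/\theta$, and the mean number of pioneers is at most $K$.

\emph{Step 1: a single pioneer.} The set of pioneers does not depend on their states in $\omega$. Condition on all other bits of $\omega$ and on $\zeta'$. Call the conditioning \emph{favourable} if some pioneer starts an infinite open path that visits no other pioneer, and let $z^*$ be the first such pioneer in a fixed order.

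By the exploration property, no infinite open path from $0$ avoids $\zeta'$. If $0\in\zeta\setminus\zeta'$, such a path thus contains a pioneer, and a last one. So the favourable case has probability at least $\theta(1-\theta)\ge\theta/2$.

Let $J$ be the set of other pioneers that start an infinite open path when $z^*$ is the only open pioneer. If $z^*$ is open, then $J\subset\zeta$. The events $\{z\text{ is a pioneer}\}$ and $\{z\in\zeta\}$ are independent, so $p\,\E[|J|;\text{ favourable}]\le K\theta$. By Jensen's inequality, with probability at least $\frac12p\theta(1-p)^{2K/p}$ the conditioning is favourable, $z^*$ is open and all of $J$ is closed.

In that case $0\in\zeta$, and no infinite open path from $0$ visits a pioneer other than $z^*$, since the last one visited would lie in $J$. So $z^*$ is pivotal, and the earlier backbone misses $\zeta'$. The probability that some pivotal site in $\zeta'$ has this property is $\theta^2\sum_u\Q_p[e_u]$. Therefore
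\[
\sum_u\Q_p[e_u]\ge3c_0/\theta\qquad\text{for some }c_0>0 .
\]

\emph{Step 2: good indices.} Put $c_1=c_0/K$ and $S=\{u:q_u\ge c_1,\ e_u\ge c_1\}$. By Lemma~\ref{lem:pioneer}(b), the indices with $q_u<c_1$ contribute at most $c_1\Q_p[N]\le c_0/\theta$ to the last sum. So do those with $e_u<c_1$. Hence $\Q_p[|S|]\ge c_0/\theta$.

Let $k\le1/\theta$ and cut the positive integers into blocks $I$ of length $k$. The mean number of blocks meeting $[1,N]$ is at most $(K+1)/(\theta k)$. Cauchy--Schwarz gives the first inequality below, and (\ref{eq:restart}) and (\ref{eq:mono}) give the second:
\[
\frac{c_0^2\,k}{(K+1)\theta}\le\Q_p\Bigl[\sum_I|S\cap I|^2\Bigr]\le\frac K\theta\Bigl(1+\frac2{c_1}\,\Q_p\bigl[|S\cap[1,k]|\bigr]\Bigr).
\]
Thus $\sum_{u\le k}\Q_p[q_ue_u]\ge ck-C$.

\emph{Step 3: the limit.} By (\ref{eq:key}), $\Q_p[q_ue_u;T_u\le t]$ is a polynomial in $p$ and finitely many cylinder probabilities, so it converges as $n\to\infty$. By (\ref{eq:tight}) and $\theta(p_c)=0$, the contribution of $T_u>t$ vanishes when $n\to\infty$ and then $t\to\infty$. So the bound holds for $\Q$ and every $k$.
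\end{pf}

From now on $p=p_c$.

\section{The stationary chain of pivotal sites}\label{sec:chain}

The map $\sigma$ acts on futures, and by (\ref{eq:restart}) the image of $\Q$ is absolutely continuous with respect to $\Q$. If $\F=\varphi\Q$ is a $\sigma$-invariant measure, its \emph{basin} is the invariant event $\bigcup_u\{\varphi\circ\sigma^u>0\}$. Let $m\ll\Q$ be a probability measure carried by the basin. By the mean ergodic theorem, the averages $n^{-1}\sum_{u<n}\sigma^u_*m$ converge in total variation. The limit is $\F$ if $\F$ is an ergodic probability measure.

An invariant $\F$ has a two-sided extension, also written $\F$. It describes a configuration at all times together with sites $(z_u)_{u\in\Z}$, where $z_0=0$. Its \emph{past} $\cG_-$ is generated by $\cF_0$ and $(z_u)_{u<0}$. By (\ref{eq:mono}) we can define the decreasing limits
\[
q_\infty=\lim_jq_j\circ\sigma^{-j},\qquad e_\infty(G)=\lim_je_j(G)\circ\sigma^{-j}.
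\]
Both are $\cG_-$-measurable.

\begin{lem}\label{lem:stat}
There is an ergodic $\sigma$-invariant probability measure $\F\ll\Q$ with $\F[q_\infty e_\infty]>0$. The conditional law $\Lambda$ of the future of $0$ given $\cG_-$ satisfies $q_\infty\Lambda\le\Q$.
\end{lem}

\begin{pf}
Krengel's stochastic ergodic theorem~\cite[Section 3.4]{Krengel} states that the Ces\`aro averages of a positive contraction of $L^1$, applied to any function, converge in measure to an invariant function. So the densities $\varphi_n$ of $n^{-1}\sum_{u\le n}\sigma^u_*\Q$ converge in measure to an invariant density $\varphi$. Put $\F=\varphi\Q$, and let $\Omega_0$ be its basin.

By (\ref{eq:restart}), $n^{-1}\sum_{u\le n}\sigma^u_*(q_u\Q)$ has density at most $\min\{1,\varphi_n\}$. Its mass outside $\Omega_0$ therefore tends to zero. On $\Omega_0$ we use $q_ue_u\le(q_je_j)\circ\sigma^{u-j}$ and convergence in total variation. Lemma~\ref{lem:good} then gives $\F[q_je_j]\ge c$ for every $j$, and hence $\F[q_\infty e_\infty]\ge c$.

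The $\cG_j$ generate $\cF^0$, so $\Q[\varphi\mid\cG_j]\to\varphi$ in $L^1$. Let $f\ge0$ be bounded and depend on finitely many past steps. Shift by $j$, replace $\varphi$ by $\Q[\varphi\mid\cG_j]$, apply (\ref{eq:restart}) and let $j\to\infty$. This gives $\F[fq_\infty;G]\le\F[f]\,\Q(G)$, which is the bound on $\Lambda$.

Choose $c$ such that $\{q_\infty e_\infty\ge c\}$ has positive measure. Up to null sets, an invariant event $G$ is determined both by the past and by the future. If it meets $\{q_\infty e_\infty\ge c\}$ in positive measure, the bound on $\Lambda$ gives $\Q(G)\ge c$. So only finitely many disjoint invariant events can do so, and one of them can be taken to be an atom of the invariant $\sigma$-field. Restrict $\F$ to it and normalize.
\end{pf}

Fix this $\F=\varphi\Q$, and let $\cI$ be its basin. The sequence of steps $(z_{u+1}-z_u)_{u\ge0}$ is a factor of the system. Let $\cJ\supset\cI$ be the basin, in that factor, of the $\F$-law of the steps. Thus $\cJ$ is an invariant event determined by the steps alone.

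We do not yet know that $\F[T_1]<\infty$. The next lemma supplies a time scale for $k$ steps without this information.

\begin{lem}\label{lem:time}
For each $\varepsilon\in(0,1)$ there are integers $t_k$ such that every probability measure $m\ll\Q$ carried by $\cJ$ satisfies
\[
\liminf_km(T_k\le t_k)\ge1-\varepsilon,\qquad \lim_{M\to\infty}\limsup_km(T_{Mk}\le t_k)=0 .
\]
\end{lem}

\begin{pf}
Almost surely $q_\infty\circ\sigma^u>0$ for some $u\ge0$. At the first such index, the conditional law of the future is absolutely continuous with respect to $\Q$, and hence to $\F$. It follows that
\begin{equation}\label{eq:mix}
\frac1k\sum_{u<k}\F(\sigma^u\omega\in\cdot\mid\cG_-)\to\F\quad\text{in total variation, almost surely and in mean.}
\end{equation}

Let $s_k$ be the least integer with $\F(T_k\le s_k)\ge1-\varepsilon$, and put $t_k=2s_k$. Then $\F(T_k<s_k)<1-\varepsilon$. Cut the steps into stretches of $2k$, and call a stretch \emph{fast} if it lasts less than $s_k$. In a fast stretch, each of the first $k$ windows of $k$ consecutive steps also lasts less than $s_k$. By (\ref{eq:mix}), any $j$ given stretches are therefore all fast with probability at most $(1-\varepsilon)^j+o(1)$ as $k\to\infty$. If $T_{Mk}\le t_k$, all but two of the first $\lfloor M/2\rfloor$ stretches are fast. This proves the second claim for $\F$.

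For general $m$, take $U$ so large that the law of the steps, averaged over the shifts $u<U$, is close in total variation to their $\F$-law. Both claims follow, because $m(T_U>s_k)\to0$ and $U\le k$ for large $k$.
\end{pf}

\section{How long are the gaps between pivotal sites?}\label{sec:gaps}

The hypothesis (\ref{eq:hyp}) concerns paths that go to $+\infty$. To bound the gaps we must learn how the chain interacts with paths that come from $-\infty$.

Let $\zeta^{\cJ}$ and $\zeta^{\cI}$ be the sets of sites of $\zeta$ whose futures lie in $\cJ$ and $\cI$. If $z\to z'$ and $z'$ is an open site of $\zeta$, then the pivotal sites of $z$ and $z'$ eventually coincide. Hence $\zeta^{\cJ}$ and $\zeta^{\cI}$ obey the same one-step recursion as $\zeta$. Let $\M^-$ be the image of $\M$ under $z\mapsto-z$, and let $\eta$ be the image of $\zeta^{\cJ}$. The set $\eta$ spreads forwards in time along open paths. For a finite set $R$ define
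\[
\Cap(R)=\M^-(\eta\cap R\ne\emptyset)=\M(\zeta^{\cJ}\cap(-R)\ne\emptyset).
\]
This function is monotone, submodular and translation invariant, and $\Cap(R)\le|R|$.

If all sites of $R$ are later than $r$, let $B_r(R)$ be the set of open sites of time $r$ with an open path to $R$. Then $\E[\Cap(B_r(R))]=\Cap(R)$. In particular $\Cap(B_r(z))$ is a $\PP$-martingale as $r$ decreases, with mean at most $1$.

\subsection{Reflecting the chain}

\begin{lem}\label{lem:cap}
There is a constant $\kappa>0$ such that $\Cap(\{z_1,\dots,z_k\})/k\to\kappa$, $\Q$-almost surely on $\cI$.
\end{lem}

\begin{pf}
Apply Lemma~\ref{lem:pioneer}(b) with $G=\cJ^c$ and $f=\Q(\cJ\mid z_1,\dots,z_u)$. Since $f\to\one_{\cJ}$ in $L^1$, we get $\Q[e_u(\cJ^c);\cJ]\to0$. Therefore $e_\infty(\cJ^c)=0$ $\F$-almost surely, and $\F[q_\infty e_\infty(\cJ)]>0$.

Sample the two-sided chain from $\F$ and, independently, a set $Z=\zeta^{\cJ}$ from $\M$. Call $u$ a \emph{visit} if $z_u\in Z$. We have just shown that the event
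\[
E=\{q_\infty>0\text{ and $0$ is the first visit}\}
\]
has positive measure. By stationarity of $\F$ and translation invariance of $\M$,
\[
\sum_{u\ge0}(\F\otimes\M)(0\text{ is the first visit},\ z_u\in Z)=\sum_{u\ge0}(\F\otimes\M)(0\in Z,\ -u\text{ is the first visit})\le1 .
\]
So on $E$ there are almost surely finitely many visits.

Since $L^1(\Q)$ is separable, there is a probability measure $\Lambda_0$ for which the past event
\[
A=\{q_\infty>0,\ \sup_G|\Lambda(G)-\Lambda_0(G)|\le1/8\}
\]
meets $E$ in positive measure. The event $A\cap E$ depends only on the past and on $Z$. On it, a future sampled from $\Lambda$ makes finitely many visits almost surely. One sampled from $\Lambda_0$ does so with probability at least $7/8$. Hence, for some $j$, the set
\[
Z'=\bigl\{z\in Z:\ \Lambda_0(z+z_u\in Z\text{ for at least $j$ indices }u\ge1)\le1/4\bigr\}
\]
satisfies $\M(0\in Z')>0$. Its law is translation invariant.

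Fix $Z$, and consider the indices $u\ge0$ with $\sigma^u\omega\in A$ and $z_u\in Z'$. At each of them, the conditional probability of $j$ or more further visits is at most $3/8$. Their mean number is thus at most $j\sum_{i\ge0}(3/8)^i\le2j$. With $\Gamma(z)=\M(0\in Z',\,z\in Z')$, integrating over $\{0\in Z'\}$ gives
\[
\sum_{u\ge0}\F\bigl[\Gamma(z_u);\ \omega\in A,\ \sigma^u\omega\in A\bigr]\le2j .
\]

Translation invariance gives $\Gamma(-z)=\Gamma(z)$, and this allows us to reflect the chain. Let $W$ count the indices $u\in[1,k]$ with $\sigma^u\omega\in A$ and $-z_u\in Z'$. Under $\F\otimes\M$ its first moment is $k\,\F(A)\,\M(0\in Z')$, and its second moment is at most $4jk$. By Cauchy--Schwarz,
\[
\F[\Cap(\{z_1,\dots,z_k\})]\ge(\F\otimes\M)(W>0)\ge ck .
\]
Kingman's subadditive ergodic theorem gives a positive limit $\F$-almost surely. The limit is $\sigma$-invariant, so it holds on all of $\cI$.
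\end{pf}

\subsection{Backward clusters are large}

Lemma~\ref{lem:cap} treats the pivotal sites as a fixed set, independent of the environment in which $\eta$ spreads. We now pass to the environment of the chain itself.

\begin{lem}\label{lem:back}
There is a constant $c_2>0$ such that, for all large $n$, the event
\[
A_n=\bigl\{\Cap(B_r(z_n))\ge c_2n\text{ for some }1\le r<T_n\bigr\}
\]
satisfies $\F(A_n)\ge c_2$.
\end{lem}

\begin{pf}
Fix $r\ge1$. Let $k$ be large, and take $t=t_k$ from Lemma~\ref{lem:time} with $\varepsilon=1/2$. Take a Poisson collection of subsets of the layer of time $r$, whose intensity is $1/k$ times the $\M^-$-law of $\eta$ at that time. Let $H$ consist of the union of these sets and of all sites reached from its open sites. For $R$ later than $r$,
\begin{equation}\label{eq:poisson}
\PP(H\cap R\ne\emptyset\mid\omega)=1-\exp\bigl(-\Cap(B_r(R))/k\bigr).
\end{equation}

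\emph{Step 1: hitting a fixed set.} Let $R$ have at most $k$ sites, with times in $(r,t]$, and let $\Cap(R)\ge\kappa k/2$. We claim that $\PP(H\cap R\ne\emptyset)\ge c_3$ for large $k$, where $c_3>0$ does not depend on $r$.

Put $X=\Cap(B_r(R))$, so that $\E X\ge\kappa k/2$ and
\[
\E[X;\,X>2Lk]=\M^-(\eta\cap R\ne\emptyset,\ X>2Lk).
\]
On the event on the right, one of three things happens.
\begin{itemize}
\item $|R\cap\eta|>J$. This has measure at most $k/J$.
\item $\Cap(B_r(R\setminus\eta))>Lk$. The backward cluster of $R\setminus\eta$ lies outside $\eta$. By the reflected exploration property, given $\eta$ it is dominated by an unconditioned one. So this has measure at most $k/L$.
\item $\Cap(B_r(z))>Lk/J$ for some $z\in R\cap\eta$. By reflection and Lemma~\ref{lem:bk}, for any $M_1$ this has measure at most
\[
k\max_{s\le t}\Q\bigl(\cJ,\ h(\xi_s)>Lk/J\bigr)\le k\bigl(\Q(\cJ,\ T_{M_1k}\le t)+M_1J/L\bigr).
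\]
\end{itemize}
Choose $J$, then $M_1$ by Lemma~\ref{lem:time}, and then $L$, so that the total is at most $\kappa k/4$ for large $k$. Then $\E[X;X\le2Lk]\ge\kappa k/4$, and (\ref{eq:poisson}) proves the claim.

\emph{Step 2: changing the environment.} The set $\xi_t\setminus H$ consists of the open sites reached from $0$ by open paths that avoid $H$. Given $H$, the sites outside $H$ and their outgoing bonds have law $\PP$. So the law of this set is unchanged if the paths are required instead to avoid a copy $H'$ of $H$ that is independent of $\omega$. Integrate the probability of meeting $\zeta^{\cI}$ at time $t$, which is independent of $\cF_t$. With $\Q'=\Q(\cdot\mid\cI)$ we obtain
\[
\Q'(\xi_t\cap\zeta\not\subset H)=\Q'(\text{some open path from $0$ to $\xi_t\cap\zeta$ avoids }H').
\]
No such path exists if $H'$ contains a pivotal site of time at most $t$. Apply Step 1 to $R=\{z_u:r<u\le k\}$, using Lemmas~\ref{lem:time} and~\ref{lem:cap}. For large $k$ this gives $\Q'(\xi_t\cap\zeta\subset H)\ge c_3/3$.

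On this event every pivotal site later than $t$ lies in $H$. Choose $M$ with $\Q'(T_{Mk}\le t)\le c_3/12$ for large $k$. Then $\Q'(z_{Mk}\in H)\ge c_3/4$, and by (\ref{eq:poisson}),
\[
\Q'\bigl(\Cap(B_r(z_{Mk}))\ge c_3k/8\bigr)\ge c_3/8 .
\]

\emph{Step 3: passing to $\F$.} Neither $c_3$ nor $M$ depends on $r$. Choose $u$ and then $r$ so that $\{\varphi(\sigma^u\omega)>0,\ T_u<r\}$ has $\Q'$-probability at least $1-c_3/16$. On this event the law of $\sigma^u\omega$ is absolutely continuous with respect to $\F$. Since backward clusters increase along the chain, the lemma follows with $k=\lfloor n/M\rfloor$.
\end{pf}

\subsection{Backward clusters grow only at pivotal sites}

For $j\ge1$ define
\[
d_j=\Cap\bigl(B_0(z_j)\cup\{0\}\bigr)-\Cap\bigl(B_0(z_j)\setminus\{0\}\bigr).
\]
This is the measure of the sets $\eta$ that contain $0$ and have no other open site of time $0$ leading to $z_j$. It decreases with $j$ to a limit $d_\infty$.

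\begin{lem}\label{lem:cov}
$\Q[d_\infty;\cI]>0$.
\end{lem}

\begin{pf}
In this proof the \emph{bits of a site} are its state and its outgoing bonds. Order each layer lexicographically. Let $\bar d_j$ be the average of $d_j$ over the bits of the sites of time $0$ that come after the origin. Under $\Q$ these bits have law $\PP$ and affect neither the chain nor $\cI$. So $\Q[\bar d_\infty;\cI]=\Q[d_\infty;\cI]$. The $\F$-law of the future together with the states at time $0$ is absolutely continuous with respect to their $\Q$-law, as one sees by starting from $z_{-1}$. It therefore suffices to show that $\inf_j\F[\bar d_j]>0$.

\emph{Step 1: approximating $\F$.} Under $\Q$, call $z$ a \emph{source of index $u$} if the origin is the $u$-th pivotal site of $z$. Give it the weight $b(u)=\ell^{-1}(1-1/\ell)^{u-1}$, and let $f$ be the total weight of all sources. Fix $t$, and let $\Phi$ be a bounded function of the configuration from time $-t$ onwards. By translation invariance,
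\[
\Q[f\Phi;\cI]=\sum_ub(u)\,\Q[\Phi(\omega-z_u);\cI]\ \longrightarrow\ \Q(\cI)\,\F[\Phi]\qquad(\ell\to\infty).
\]
The same holds if the term of each source is also allowed to depend on its last $t+1$ steps.

\emph{Step 2: a covariance inequality.} Start from $\cF^0$ and the states at time $0$. Then reveal, one at a time, the bits of those sites of times $-1,\dots,-t$ from which an oriented path leads to $0$. Proceed layer by layer, and in lexicographic order within a layer. Let $X_i$ be the conditional expectation of $\Cap(B_{-t}(0))$ after $i$ bits. Then $X_0\le1$, and at the end of the layer $-r$ we have $X_i=\Cap(B_{-r}(0))$.

Let $\tau$ be a stopping time for this procedure, and let $\psi\in\{0,1\}$ be $\cF^0$-measurable and vanish outside $\cI$. Write $X_i-X_{i-1}=(\omega_i-a_i)\Delta_i$, where $\omega_i$ is the $i$-th bit, $a_i$ is its mean and $\Delta_i\in[0,1]$ is known beforehand. Let $f^i$ be the value of $f$ when this bit is closed. Independence of the bits gives
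\begin{equation}\label{eq:covar}
\Q[f\psi(X_\tau-X_0)]=\sum_i(1-a_i)\,\Q\bigl[\psi\,\Delta_i\,(f-f^i);\ i\le\tau,\ \omega_i=1\bigr].
\end{equation}

We bound $f-f^i$ source by source. Sources created by closing the bit contribute negatively, and we drop them. Sources of index at most $t+1$ have mean total weight $O(1/\ell)$. For each remaining source there are two cases.

First, the bit may lie on every open path from the source to $0$. Then it belongs to a site $z_{-j}$ of the chain of that source, with $T_{-j}\ge-t$, and each such site has at most two bits of this kind. The bit decides whether $\eta$ reaches $0$ only if $z_{-j}\in\eta$ and no other open site of $\eta$ in that layer leads to $0$. Hence $\Delta_i\le\bar d_j\circ\sigma^{-j}$.

Otherwise the source remains a source when the bit is closed. Its new pivotal sites lie between two consecutive old ones, so its index grows by at most $|T_{-t-1}|$. Its weight decreases by a fraction at most $\min\{1,|T_{-t-1}|/\ell\}$. There are finitely many bits, so by Step 1 these terms vanish as $\ell\to\infty$.

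Letting $\ell\to\infty$ in (\ref{eq:covar}), we obtain
\begin{equation}\label{eq:covar2}
\F[\psi X_\tau]\le1+2\,\F\Bigl[\psi\sum_{j\ge1}\one\{T_{-j}\ge-t\}\,\bar d_j\circ\sigma^{-j}\Bigr].
\end{equation}

\emph{Step 3: conclusion.} Take $t=t_n$ from Lemma~\ref{lem:time} with $\varepsilon=c_2/4$. Choose $M$ with $\F(T_{Mn}\le t)\le c_2/4$ for large $n$, and let $\psi$ be the indicator of $\cI\cap\{T_{Mn}>t\}$. Stop at the end of the first layer at which $X_i\ge c_2n$, or at the last bit if there is none. By Lemma~\ref{lem:back} and stationarity, the left side of (\ref{eq:covar2}) is at least $c_2^2n/3$ for large $n$.

By stationarity, the expectation on the right equals
\[
\F\Bigl[\sum_{j\ge1}\one\{T_j\le t<T_{j+Mn}-T_j\}\,\bar d_j\Bigr].
\]
At most $Mn$ indicators are non-zero, since each requires $T_j\le t<T_{j+Mn}$. For any $j_0$ the expectation is thus at most $j_0+Mn\,\F[\bar d_{j_0}]$. Dividing by $n$ and letting $n\to\infty$ gives $\F[\bar d_{j_0}]\ge c_2^2/(6M)$.
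\end{pf}

\subsection{The mean gap is finite}

\begin{lem}\label{lem:mean}
$\F[T_1]<\infty$.
\end{lem}

\begin{pf}
Form a measure on configurations carrying both $\eta$ and $\zeta$, as follows. Take the bits before time $r$ from $\M^-$, the states at time $r$ from $\PP$, and the bits of $\cF^r$ from $\M$, independently. By the product property of $\M$ and $\M^-$, the result does not depend on $r$. It is therefore translation invariant.

Call an open site $z\in\eta\cap\zeta$ an \emph{entry} if no other open site of $\eta$ at time $t(z)$ leads to a pivotal site of $z$. Fix $j$. Let each entry send unit mass to every site of its backbone that is earlier than its $j$-th pivotal site. The integrated mass sent by the origin is at least $p\,\Q[d_\infty T_j]$.

Suppose that distinct entries $z'$ and $z$, with $t(z')\le t(z)$, send mass to the same site. Their pivotal sites eventually coincide. Every infinite open path from $z'$ lies in $\eta$ and reaches these sites, so it passes through $z$. Thus $z$ is one of the first $j-1$ pivotal sites of $z'$. It follows that each site receives mass at most $j$.

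Only open sites of $\eta\cap\zeta$ receive mass, and the event that the origin is such a site has measure at most $p$. By translation invariance, the integrated masses sent and received are equal. Hence $\Q[d_\infty T_j]\le j$. By Fatou's lemma and Lemma~\ref{lem:cov}, $\liminf_jT_j/j<\infty$ on a part of $\cI$ of positive measure. By the ergodic theorem, $T_j/j\to\F[T_1]$ almost surely on $\cI$.
\end{pf}

\section{Two dimensions: proof of Theorem~\ref{thm:slope}}\label{sec:two}

We need one more estimate. It says that the forward cluster is large once it has many pivotal sites with $q_u$ bounded below.

\begin{lem}\label{lem:forward}
Let $L>1$, and let $\tau_L$ be the first time at which $h(\xi_t)\ge L$. Then
\[
\Q\Bigl[\sum_uq_u\one\{T_u<\tau_L\}\Bigr]\le CL .
\]
\end{lem}

\begin{pf}
Write $h_t=h(\xi_t)$. For $z$ of time $t+1$, let $\beta_z=\E[q(\xi_{t+1},z)\one\{z\in\xi_{t+1}\}\mid\cF_t]$. Given $\cF_t$, the covariance of $h_{t+1}$ with the state of $z$ is $(1-p)\beta_z$. Bessel's inequality gives $\operatorname{Var}(h_{t+1}\mid\cF_t)\ge(1-p)\sum_z\beta_z^2$.

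If $x\in\xi_t$ is pivotal, it has an open bond to an open child $z\in\zeta$. Closing its other children keeps $x$ pivotal and makes $z$ pivotal. Hence $q(\xi_t,x)\le(1-p)^{-|\cN|}\sum_z\beta_z$, where the sum runs over the children of $x$. It follows that $\sum_{x\in\xi_t}q(\xi_t,x)^2\le C\operatorname{Var}(h_{t+1}\mid\cF_t)$. By (\ref{eq:key}), the expectation in the lemma is at most $C\sup_t\E[h_{t\wedge\tau_L}^2]$.

It remains to control the overshoot. Given $\cF_t$, the events $\{z\in\xi_{t+1}\}$ are independent. Removing $z$ decreases $h_{t+1}$ by at most $1$, and these decrements sum to at most $h_{t+1}$. The Efron--Stein inequality~\cite{BLM} bounds a variance by the expected sum of the squared decrements, so
\[
\operatorname{Var}\bigl((h_{t+1}-L)_+\mid\cF_t\bigr)\le\E[h_{t+1};\,h_{t+1}>L\mid\cF_t].
\]
For $t<\tau_L$ the right side is at most $L$, and it also bounds the conditional mean of $(h_{t+1}-L)_+$. Summing over $t$ gives $\E[(h_{t\wedge\tau_L}-L)_+^2]\le1+L$. Since $h^2\le2Lh+(h-L)_+^2$, we conclude that $\E[h^2_{t\wedge\tau_L}]\le3L+1$.
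\end{pf}

\begin{pf}[Proof of Theorem~\ref{thm:slope}]
The bonds have finite range, so by Lemma~\ref{lem:mean} the step $z_1$ has a finite mean $\bar z\in\mathbb R^3$ under $\F$. Fix $\varepsilon\in(0,1)$, let $n$ be large and put $t=\lfloor\F[T_1]\,n/2\rfloor$. Let $E_n$ be the event that
\begin{enumerate}
\item[(a)] $T_{\lfloor n/4\rfloor}\le t\le T_n$, and $|z_u-u\bar z|\le\varepsilon n$ for all $u\le3n$;
\item[(b)] $\sum_{u\le n/4}q_u\ge\F[q_\infty]\,n/8$;
\item[(c)] $\sigma^u\omega\in A_n$ for at least $c_2n/2$ indices $u\in(n,2n]$.
\end{enumerate}
By the ergodic theorem and $q_u\ge q_\infty\circ\sigma^u$, the $\F$-probabilities of (a) and (b) tend to $1$. By Lemma~\ref{lem:back}, (c) has $\F$-probability at least $c_2/2$. Since $\F\ll\Q$, we have $\Q(E_n)\ge c_4$ for large $n$, where $c_4>0$ does not depend on $\varepsilon$.

Take $L=\gamma n$. Lemma~\ref{lem:forward}, together with (a) and (b), gives $\Q(E_n,\ \tau_L>t)\le C\gamma$. Fix $\gamma>0$, independently of $\varepsilon$, so that
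\[
\Q(E_n,\ \tau_L\le t)\ge c_4/2 .
\]

Let $V$ be the set of sites within distance $\varepsilon n$ of the segment from $2n\bar z$ to $3n\bar z$. There are two spatial dimensions, so $|V|\le C\varepsilon^2n^3$. For a site $z$, let $G_z$ be the event that $\Cap(B_r(z))\ge c_2n$ for some $r$ with $t<r<t(z)$. On $E_n$, each index $u$ counted in (c) gives a pivotal site $z=z_{u+n}\in V$ for which $G_z$ occurs. Therefore
\[
\sum_{z\in V}\Q(z\text{ pivotal},\ \tau_L\le t,\ G_z)\ge c_2c_4n/4 .
\]

Under $\PP$ the events $\{\tau_L\le t\}$ and $G_z$ are independent, and both lie in $\cF_{t(z)}$. The maximal inequality for martingales bounds their probabilities by $1/(\gamma n)$ and $1/(c_2n)$. By (\ref{eq:key}) and $q\le1$, the last sum is thus at most
\[
\frac{|V|}{\gamma c_2n^2}\le\frac{C\varepsilon^2n}{\gamma c_2}.
\]
For small $\varepsilon$ the two bounds are incompatible. So (\ref{eq:hyp}) is impossible.
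\end{pf}

\section{Discussion}

The protection that MMN find for police alone belongs to the linear response of a well-mixed population. On the square lattice, just below the critical removal probability, a small loss of enforcement sustains a disproportionately large number of cheaters. The revenue that they withhold exceeds what is needed to explain the loss, whatever the positive value of $\alpha$.

\paragraph{Implications for decision makers.} A fixed budget removes hysteresis, as it does in the well-mixed model. Partial protection does not. In model (\ref{eq:model}), fixing $99\%$ of the budget still leaves a band in which a collapsed society does not recover at a budget that maintains a compliant one. Restoring compliance then requires exceeding $D_R$, not merely $D_T$.

\paragraph{Limitations.} The proof is by contradiction and gives no rate. It therefore does not establish the power law $\beta<1$, nor a numerical width for the bistable band, which may be small. The population is infinite, time is discrete and there is no spontaneous cheating. We have not treated the continuous-time contact process, or percolation in which only the bond probabilities vary. The dimension enters only through the volume of the tube $V$. An infinite slope is also expected in three and four spatial dimensions, but the law of large numbers does not confine the chain enough to prove it there.

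\section{Conclusions}

Finite-range oriented site--bond percolation in $2+1$ dimensions with $p_c<1$ has a percolation probability with infinite slope at the critical site parameter. For compliance on the square lattice, this identifies the ingredient needed for a tipping point. When $0<\mu<\delta_c$, any dependence of the enforcement budget on revenue is enough, even if enforcement has no effect on incentives.

\end{document}
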